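# The Role of Dimension in Learning Closed Sets of Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Stephan, Wu and Yamamoto investigated for which oracles $A$ the closed sets of every Noetherian $A$-r.e. matroid can be learnt without access to $A$. The present work asks whether the answer depends on the dimension. Let $\mathrm{part}(A)$ be the dimension up to which all $A$-r.e. matroids are partially learnable, and let $\mathrm{conf}(A)$ be the corresponding threshold for confident partial learning. It is shown that the pairs $(\mathrm{conf}(A),\mathrm{part}(A))$ which occur are exactly $(1,1)$ and the pairs $(c,d)$ with $2\le c\le d\le\infty$. Each of them is realised by continuum many oracles. Thus both criteria give a hierarchy which is proper at every dimension. The criteria agree up to dimension two and can be separated at every higher dimension.

## 1 Introduction

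Learning the substructures of an algebraic structure from positive data was studied by Stephan and Ventsov [14] and, for vector spaces and matroids, by Harizanov and Stephan [8]. Gao, Stephan, Wu and Yamamoto [5] considered matroids which are enumerated relative to an oracle $A$. Their learners are recursive and output $A$-r.e. indices. They obtained the following results on the closed sets of Noetherian $A$-r.e. matroids, that is, those of finite dimension.

- Behaviourally correct learning is possible for every $A$ [5, Theorem 5].
- Reliable partial learning is possible for all these matroids iff $A\le_T K$, where $K$ is the halting problem [5, Theorem 19].
- Confident partial learning is possible for all of them if $A\le_T K$ [5, Corollary 14].
- There are uncountably many $A$ for which partial learning is possible for all of them [5, Corollary 24].

None of these statements refers to the value of the dimension, and the counterexamples for the second one have dimension one. One might therefore expect that a bad oracle always shows itself in some fixed small dimension. This leads to a question which does not seem to have been considered: *is there a $k$ such that, for every $A$, learnability of the $A$-r.e. matroids of dimension up to $k$ implies learnability of all Noetherian $A$-r.e. matroids?* For explanatory, behaviourally correct and reliable partial learning the answer is easily seen to be positive. For the two remaining criteria it is negative, and all patterns which can occur are determined.

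(a) For every $k\ge1$ there is an oracle for which all matroids of dimension up to $k$ are confidently partially learnable, while some matroid of dimension $k+1$ is not even partially learnable. The main tool is a Ramsey argument. It provides $k$ bits of an oracle whose simultaneous change cannot move the least closed set of any of finitely many matroids of dimension $k$ to another closed set. In dimension $k+1$ this is false.

(b) In dimension two, partial learnability implies confident partial learnability. There is no other nontrivial relation between the two thresholds. For example, there is an oracle for which all Noetherian matroids are partially learnable although confidence fails in dimension three. There are also continuum many oracles for which all Noetherian matroids are confidently partially learnable. This strengthens [5, Corollary 24] and refutes the converse of [5, Corollary 14].

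Confident partial learning was studied further by Gao and Stephan [4], who also considered learners with oracles, and by Gao, Stephan and Zilles [6]. Belanger, Gao, Jain, Li and Stephan [2] compared learning criteria on families of sets closed under an r.e. equivalence relation. Bazhenov, Cipriani, Jain, San Mauro and Stephan [1] characterised partial learnability of isomorphism types by learners which need not be recursive. The closest earlier result is [5, Theorem 23], from which the idea is taken that the learner knows an effectively closed class containing the oracle. There the members of the class are pairwise Turing incomparable, whereas here the class has to contain many finite variants of the oracle. The task of controlling the effect of a few bits on everything computed from an oracle is related to the completely autoreducible degrees of Jockusch and Paterson [10].

**Definition 1 (Metakides and Nerode [11]; see also [5]).** An *$A$-r.e. matroid* $(\mathbb N,\Phi)$ consists of a closure operator $\Phi$ on the subsets of $\mathbb N$ which is an enumeration operator relative to $A$ and has the exchange property: if $a\in\Phi(S\cup\{b\})-\Phi(S)$ then $b\in\Phi(S\cup\{a\})$. The sets $\Phi(S)$ are *closed*, and $C^A_\Phi$ denotes the class of closed $A$-r.e. sets.

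A set $E$ is *independent* iff $a\notin\Phi(E-\{a\})$ for all $a\in E$. A *basis* of a closed set is an independent set generating it, and the *rank* of a closed set is the common size of its bases. The rank of $\mathbb N$ is the *dimension*. The matroid is *Noetherian* iff its dimension is finite.

**Remark 2.** Let the dimension be $h<\infty$. Then every closed set is finitely generated and so belongs to $C^A_\Phi$. A strictly ascending chain of closed sets has at most $h+1$ members, and a chain with $h+1$ members ends with $\mathbb N$.

The *dependence relation* "$x\in\Phi(D)$", for finite $D$, is $A$-recursive [5, Remark 2]. Indeed, for a fixed basis $B$ of $\mathbb N$, one has $x\notin\Phi(D)$ iff some $E$ with $h-1$ elements satisfies $D\subseteq\Phi(E)$ and $B\subseteq\Phi(E\cup\{x\})$.

For finite $D$, the *contraction* $S\mapsto\Phi(D\cup S)$ is a matroid whose closed sets are the closed supersets of $D$. Its dimension is at most $h$, and at most $h-1$ if $D\not\subseteq\Phi(\emptyset)$.

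**Example 3.** All negative results use one of the following matroids of dimension $k\ge1$.

For a coinfinite set $Z$, the closed sets of $U_k(Z)$ are $\mathbb N$ and the sets $Z\cup F$ with $|F|<k$. This matroid is $Z$-r.e.; the cases $k=1,2$ appear in [5, Remark 2].

Partition $\mathbb N$ into the columns $I_i=\{\langle i,x\rangle:x\in\mathbb N\}$. Given $A$, consider the finer partition whose parts are the nonempty sets $A\cap I_i$ and the singletons $\{a\}$ with $a\notin A$. The closed sets of $V_k(A)$ are $\mathbb N$ and the unions of fewer than $k$ parts. This matroid is $A$-r.e.

## 2 Learnability

In the model of Gold [7], a *text* for $L$ is an infinite sequence of numbers and pause symbols in which exactly the numbers in $L$ occur. The *canonical text* has $x$ at position $x$ if $x\in L$, and a pause otherwise. The set of finite sequences of members of $L$ and pauses is denoted by $L^*$. A *learner* is a recursive function from finite sequences to indices in the standard numbering $W^A_0,W^A_1,\ldots$ of the $A$-r.e. sets. For a fixed $A$-r.e. matroid, an index of $\Phi(D)$ can be computed from $D$ without the oracle.

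Following Osherson, Stob and Weinstein [12], a learner *partially learns* a class iff, on each text for each member $L$, there is exactly one index which it outputs infinitely often and this is an index of $L$. The learner is *confident* iff it outputs exactly one index infinitely often on every text whatsoever [5]. A matroid is called learnable under a criterion iff $C^A_\Phi$ is.

**Definition 4.** Let $\mathrm{part}(A)$ be the supremum of the $k\in\mathbb N$ such that every $A$-r.e. matroid of dimension at most $k$ is partially learnable. Define $\mathrm{conf}(A)$ in the same way for confident partial learning.

**Remark 5.** For other criteria such thresholds carry little information. Behaviourally correct learning never fails in finite dimension. If reliable partial learning fails in some finite dimension then it fails in dimension one, by the proof of [5, Theorem 19]. Explanatory learning, where the learner has to converge to a correct index, succeeds in all finite dimensions if $A$ is recursive [5, Theorem 4], and otherwise fails in dimension two.

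To see the last claim, identify $\mathbb N$ with $\mathbb Q$, take a real $r\equiv_T A$ and let $Z=\{q:q<r\}$. An explanatory learner $M$ for $U_2(Z)$ has a locking sequence [3], that is, some $\sigma\in Z^*$ such that $M(\sigma)$ is an index of $Z$ and $M(\sigma\tau)=M(\sigma)$ for all $\tau\in Z^*$. As $M$ learns all sets $Z\cup\{a\}$, a rational $a$ is above $r$ iff $M(\sigma\tau)\ne M(\sigma)$ for some $\tau$ whose entries are at most $a$. Hence the right cut of $r$ is r.e. Symmetrically, a learner for $U_2(\mathbb Q-Z)$ makes the left cut r.e. So one of the two matroids is not learnable if $A$ is nonrecursive.

Classes $P_0,P_1,\ldots$ of subsets of $\mathbb N$ are called *tests* iff the statement that the set presented by a text belongs to $P_j$ is $\Pi^0_2$ in $j$ and the text. Sets are identified with infinite binary sequences. A $\Pi^0_1(K)$ class consists of the sets without a prefix in a given $K$-r.e. set of binary strings. Uniformly $\Pi^0_1(K)$ classes are tests, since membership of a string in a $K$-r.e. set and being a prefix of the set presented by a text are both $\Sigma^0_2$ conditions.

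The next lemma isolates the usual padding argument for partial learning; compare the proof of [5, Theorem 23].

**Lemma 6.** *Let $P_0,P_1,\ldots$ be tests, $g$ a recursive function and $J$ a $K$-r.e. set. Assume that $C\subseteq\bigcup_{j\in J}P_j$ and that $L=W^A_{g(j)}$ whenever $j\in J$ and $L\in C\cap P_j$. Then $C$ is partially learnable. If every set belongs to $\bigcup_{j\in J}P_j$ then $C$ is confidently partially learnable.*

**Proof.** Write $j\in J\Leftrightarrow\exists s\,\forall t\,R(j,s,t)$ with $R$ recursive. Replace $P_j$ by the tests $P_{j,s}$, which equal $P_j$ if $\forall t\,R(j,s,t)$ and are empty otherwise. Thus one may assume $J=\mathbb N$.

There is an algorithm which reads a text and issues signals such that $j$ is signalled infinitely often iff the presented set is in $P_j$. By queueing, at most one signal is issued per step. Take a recursive one-one $f$ with $W^A_{f(j,r)}=W^A_{g(j)}$. On a signal $j$, the learner outputs $f(j,2r)$, where $r$ counts the earlier signals smaller than $j$. At a step $s$ without a signal, it outputs $f(0,2s+1)$.

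Let $j$ be least such that the presented set is in $P_j$. Smaller numbers are signalled finitely often, the counter of $j$ converges, and the counters of all larger numbers go to infinity. Hence exactly one index is output infinitely often, and it is an index of $W^A_{g(j)}$. ∎

**Theorem 7.** *Every $A$-r.e. matroid of dimension at most one is confidently partially learnable. An $A$-r.e. matroid of dimension two is confidently partially learnable iff it is partially learnable.*

**Proof.** Let $B$ be a basis of $\mathbb N$ and $Z=\Phi(\emptyset)$. In dimension at most one, use the tests "$B\subseteq L$" and "$B\not\subseteq L$" with the hypotheses $\mathbb N$ and $Z$.

Now let the dimension be two and let $M$ be a partial learner. By [5, Remark 11], there are $\sigma\in Z^*$ and an index $e$ of $Z$ such that for each $\tau\in Z^*$ some $\eta\in Z^*$ satisfies $M(\sigma\tau\eta)=e$. Every set $L$ passes one of the following tests:

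- $B\subseteq L$, with hypothesis $\mathbb N$;
- $\sigma\notin L^*$, with an arbitrary hypothesis;
- $\sigma\in L^*$ and $\forall\tau\in L^*\,\exists\eta\in L^*\,[M(\sigma\tau\eta)=e]$, with hypothesis $Z$;
- for each $\tau$, the test that $B\not\subseteq L$, $\tau\in L^*$ and $\forall\eta\in L^*\,[M(\sigma\tau\eta)\ne e]$, with hypothesis $\Phi(\mathrm{range}(\tau))$.

Let $L$ be closed, so that $Z\subseteq L$. If $L$ passes the first test then $L=\mathbb N$, and it cannot pass the second. If it passes the third, then $M$ outputs $e$ infinitely often on some text for $L$, so $L=Z$. If it passes a test of the fourth kind, then $\tau\notin Z^*$. Thus $Z\subsetneq\Phi(\mathrm{range}(\tau))\subseteq L\subsetneq\mathbb N$, and the hypothesis is correct by Remark 2. Now Lemma 6 applies. ∎

**Theorem 8.** *The oracles $A$ with $\mathrm{conf}(A)=\mathrm{part}(A)=1$ form a comeagre class of measure one.*

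**Proof.** For a learner $M$ and an index $e$, let $P$ be the class of sets on whose canonical text $M$ outputs $e$ infinitely often. Let $P^-=\{X\in P:\forall a\notin X\,[X\cup\{a\}\notin P]\}$. If $M$ partially learns $U_2(A)$ then $A\in P^-$ for some $e$.

The class $P^-$ is Borel, and no two of its members differ in exactly one bit. By considering the change of bit $|\alpha|$, one sees that $P^-$ is neither comeagre nor of relative measure above $1/2$ among the extensions of any string $\alpha$. So $P^-$ is meagre and null. There are only countably many pairs $M,e$. ∎

## 3 Matroids Depending on a Generic Oracle

The learners constructed below know only a class of candidates for the oracle. The danger is that the least closed set computed from a wrong candidate is a larger closed set of the true matroid. This section provides the means to prevent that.

A binary string *decides* a set of strings iff it has a prefix in the set or has no extension in the set. A set $X$ is *1-generic* iff every r.e. set of strings is decided by a prefix of $X$; see [9]. For every string $\alpha$, the concatenation $\alpha X$ is 1-generic iff $X$ is.

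A *scheme* is a $\{0,1\}$-valued Turing functional $\Gamma$ with inputs $(D,x)$, where $D$ is a finite set, together with a bound $h(\Gamma)\in\mathbb N$. For a string $\alpha$, the computation $\Gamma^\alpha(D,x)$ is limited to $|\alpha|$ steps and to queries below $|\alpha|$. A set $X$ is *sound* for $\Gamma$ iff $\Gamma^X$ is total and is the dependence relation of a matroid of dimension at most $h(\Gamma)$. Then $\Gamma^X(D)$ denotes the closure of $D$ in this matroid. For finite $E$, the scheme $\Gamma/E$ has the same bound and is given by $(\Gamma/E)^\alpha(D,x)=\Gamma^\alpha(D\cup E,x)$. Every set sound for $\Gamma$ is sound for $\Gamma/E$.

A *state* is a pair $p=(\Gamma,\alpha)$, and its length is $|\alpha|$. Put $h(p)=h(\Gamma)$, $p\gamma=(\Gamma,\alpha\gamma)$ and $\mathrm{pos}(p)=\{x:\Gamma^\alpha(\emptyset,x)=1\}$. The bits of a string or sequence appended to $p$ are numbered from $|\alpha|$ onwards. Two such strings or sequences *agree on $I$* iff they have the same length and the same bits at all positions in $I$.

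**Definition 9.** Let $p=(\Gamma,\alpha)$ and $q=(\Delta,\beta)$ have the same length.

- $p$ is *dead* iff the computations from $\alpha$ violate an instance of the matroid axioms or of the dimension bound, or there is an input on which no extension of $\alpha$ makes $\Gamma$ converge. It is *alive* iff no $p\gamma$ is dead.
- $p$ *rejects* $q$ iff there are a finite $D\subseteq\mathrm{pos}(q)$ and an $x$ with $\Gamma^\alpha(D,x)=1$ and $\Delta^\beta(\emptyset,x)=0$.
- $p$ and $q$ are *$I$-tied* iff there are no $x$ and no $\gamma,\delta$ agreeing on $I$ such that $\Gamma^{\alpha\gamma}(\emptyset,x)$ and $\Delta^{\beta\delta}(\emptyset,x)$ converge to different values. They are *tied* iff they are $\mathbb N$-tied.
- $p$ is *$I$-local* iff it is $I$-tied to itself.

Each instance of the axioms or of the dimension bound concerns finitely many values. Hence a 1-generic $X$ is sound for $\Gamma$ iff no prefix of $X$ gives a dead state. Being dead is $K$-r.e., rejection is r.e., and being $I$-tied is co-r.e. for recursive $I$.

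Rejection and being dead, alive or $I$-local are inherited by extensions. Being $I$-tied implies being tied, and it is preserved when strings agreeing on $I$ are appended.

For an alive $p=(\Gamma,\alpha)$ and a 1-generic $X$, let $\Phi_{pX}$ be the matroid $\Gamma^{\alpha X}$ and let $Z_{pX}=\Phi_{pX}(\emptyset)$. For alive $p,q$ of the same length, the definitions give the following.

- **(F1)** For 1-generic $X,Y$, the set $Z_{qY}$ is not closed in $\Phi_{pX}$ iff $p\gamma$ rejects $q\delta$ for some prefixes $\gamma$ of $X$ and $\delta$ of $Y$.
- **(F2)** $p,q$ are $I$-tied iff $Z_{pX}=Z_{qY}$ for all 1-generic $X,Y$ agreeing on $I$.

**Lemma 10.** *Let $p=(\Gamma,\alpha)$ and $q=(\Gamma,\beta)$ be alive and of the same length, and let $I\subseteq\mathbb N$. There are $\gamma,\delta$ agreeing on $I$ such that one of the following holds:*

- *$p\gamma$ rejects $q\delta$;*
- *$q\delta$ is $I$-local and is $I$-tied to $(\Gamma/E,\alpha\gamma)$ for some finite $E\subseteq\mathrm{pos}(q\delta)$.*

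**Proof.** Assume that the first alternative cannot be achieved. Then $Z_{qY}$ is closed in $\Phi_{pX}$ for all 1-generic $X,Y$ agreeing on $I$. Choose such a pair for which its rank is maximal, and let $E$ be a basis of $Z_{qY}$. Take prefixes $\gamma,\delta$ of $X,Y$ of equal length, so long that $E\subseteq\mathrm{pos}(q\delta)$ and the computations from $\alpha\gamma$ show $E$ to be independent.

By maximality, $Z_{q\delta Y'}=\Phi_{p\gamma X'}(E)$ for all 1-generic $X',Y'$ agreeing on $I$. Applying this also to the pair $X',X'$ gives $Z_{q\delta Y'}=Z_{q\delta X'}$. The second alternative follows from (F2). ∎

The next result is the place where the exact value of the dimension matters. It fails for the bound $k+1$, as the scheme $X\mapsto U_{k+1}(X)$ shows.

**Theorem 11.** *Let $k\ge1$, let $I$ be infinite and let $P$ be a finite set of alive states of the same length with $h(p)\le k$ for all $p\in P$. There are strings $\nu_0,\nu_1$ such that*

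- *$\nu_1$ arises from $\nu_0$ by changing exactly $k$ bits, all at positions in $I$, from $0$ to $1$;*
- *for each $p\in P$, the states $p\nu_0$ and $p\nu_1$ are tied or reject each other.*

**Proof.** Build by finite extensions a 1-generic sequence $G$, to be appended to the states, and positions $a_0<a_1<\ldots$ in $I$ at which $G$ is $0$. Let $\gamma+H$ denote $\gamma$ with the bits in $H$ set to $1$.

At stage $j$, append zeros until a new position $a_j\in I$ is covered. Then extend the current string to a string $\gamma$ which decides the $j$-th r.e. set of strings and has the following properties. For all $p\in P$ and $H,H'\subseteq\{a_0,\ldots,a_j\}$, the states $u=p(\gamma+H)$ and $v=p(\gamma+H')$ satisfy:

- $u,v$ are tied or already give different values to some input $(\emptyset,x)$;
- $u$ rejects $v$, or there is no $\delta$ such that $u\delta$ rejects $v\delta$.

Each of these finitely many demands can be met by an extension and remains met afterwards.

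For $p\in P$ and a finite set $H$ of chosen positions, write $\Phi_H$ and $Z_H$ for $\Phi_{p(G+H)}$ and $Z_{p(G+H)}$. Write $H\to H'$ iff $Z_{H'}$ is closed in $\Phi_H$; this implies $Z_H\subseteq Z_{H'}$. If $J$ is a finite set of chosen positions above all members of $H\cup H'$, then the construction ensures

$$Z_H=Z_{H'}\ \Leftrightarrow\ Z_{H\cup J}=Z_{H'\cup J},\qquad (H\to H')\ \Leftrightarrow\ (H\cup J\to H'\cup J).\tag{$*$}$$

By Ramsey's theorem [13], there is an infinite set $B$ of chosen positions such that, for each $p\in P$ and for $H\subseteq B$ with $|H|\le k$, the truth values of $Z_H=Z_\emptyset$, $\emptyset\to H$ and $H\to\emptyset$ depend only on $p$ and $|H|$.

Fix $p\in P$ and $F=\{f_1<\ldots<f_k\}\subseteq B$. It is claimed that $Z_F\ne Z_\emptyset$ excludes both $\emptyset\to F$ and $F\to\emptyset$.

So let $Z_F\ne Z_\emptyset$. Put $F_j=\{f_{j+1},\ldots,f_k\}$, so that $F_0=F$ and $F_k=\emptyset$. By $(*)$, $Z_{F_{j-1}}=Z_{F_j}$ iff $Z_{\{f_j\}}=Z_\emptyset$. By the choice of $B$, these equations hold for all $j$ or for none. Therefore they hold for none, and $Z_{\{a\}}\ne Z_\emptyset$ for all $a\in B$.

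It follows that $Z_\emptyset\ne\mathbb N$. Otherwise, by 1-genericity, $G$ would have a prefix above which no input $(\emptyset,x)$ ever receives the value $0$, and then $Z_{\{a\}}=\mathbb N$ for all large $a\in B$.

First, assume $\emptyset\to F$. Then $\emptyset\to H$ for all $H\subseteq B$ with $|H|\le k$. Indeed, a failure is witnessed by finitely many computations, and so would persist when $H$ is filled up to $k$ elements with large members of $B$. In particular, all $Z_{F_j}$ are closed in $\Phi_\emptyset$. From $\emptyset\to\{f_j\}$ and $(*)$ one gets $F_j\to F_{j-1}$, hence

$$Z_{F_k}\subsetneq Z_{F_{k-1}}\subsetneq\ldots\subsetneq Z_{F_0}.$$

As the dimension is at most $k$, this gives $Z_F=\mathbb N$. The same argument applies to every $k$-element subset of $B$. Letting its minimum go to infinity yields $Z_\emptyset=\mathbb N$, a contradiction.

Second, assume $F\to\emptyset$. As before, $H\to\emptyset$ for all $H\subseteq B$ with $|H|\le k$. Applying $(*)$ with $J=F_j$ to $\{f_j\}\to\emptyset$ and to $\{f_1,\ldots,f_j\}\to\emptyset$ gives $F_{j-1}\to F_j$ and $F\to F_j$. Hence

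$$Z_{F_0}\subsetneq Z_{F_1}\subsetneq\ldots\subsetneq Z_{F_k}$$

is a chain of closed sets of $\Phi_F$. Again $Z_\emptyset=\mathbb N$, a contradiction. This proves the claim.

Finally, let $\nu_0$ be a sufficiently long prefix of $G$ and $\nu_1=\nu_0+F$. For those $p$ with $Z_F=Z_\emptyset$, the two states are tied by the construction of $G$. For the other $p$, they reject each other by the claim and (F1). ∎

**Lemma 12.** *Let $R$ be a finite set of states of the same length, let $k\ge1$ and let $I$ be empty or infinite. There are distinct strings $\rho_0,\rho_1$ of equal length with the following properties. If $I$ is infinite, then they differ at exactly $k$ positions in $I$, and $\rho_1$ is $1$ at these positions. Whenever $p,q\in R$ are tied and $\{u,v\}=\{0,1\}$, one of the following holds:*

1. *$p\rho_u$ or $q\rho_v$ is dead;*
2. *$p\rho_u$ rejects $q\rho_v$;*
3. *$q\rho_v$ is $I$-local and, if $I=\emptyset$ or $h(p)\le k$, the states $p\rho_u$ and $q\rho_v$ are $I$-tied.*

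**Proof.** Choose $\pi$ such that, for each $p\in R$, the state $p\pi$ is dead or alive, and is either $I$-local or without any $I$-local extension. If $I$ is infinite, obtain $\nu_0,\nu_1$ by applying Theorem 11 to the alive states $p\pi$ with $h(p)\le k$. If $I=\emptyset$, let $\nu_0=0$ and $\nu_1=1$. Start with $\rho_u=\pi\nu_u$. From now on, only pairs of strings agreeing on $I$ are appended.

For each $p$ such that $p\pi$ is alive and not $I$-local, apply Lemma 10 in both directions. Its second alternative is impossible, so $p\rho_0$ and $p\rho_1$ can be made to reject each other.

Now treat in turn each tied pair $p,q\in R$ and each choice of $u,v$. If $p\pi$ or $q\pi$ is dead, then 1 holds. Otherwise $Z_{p\pi X}=Z_{q\pi X}$ for all 1-generic $X$. If $p\rho_u$ rejects $p\rho_v$, then by (F1) one achieves 2 by appending a sufficiently long prefix of a 1-generic set to both strings.

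In the remaining case $p\pi$ is $I$-local, and by (F2) so is $q\pi$. If $I=\emptyset$, then $Z_{p\pi X}$ does not depend on $X$, and 3 follows. If $I$ is infinite and $h(p)>k$, then 3 already holds. If $I$ is infinite and $h(p)\le k$, then $p\pi\nu_u$ and $p\pi\nu_v$ are tied, as the first does not reject the second. Hence all 1-generic $X,Y$ agreeing on $I$ satisfy

$$Z_{p\pi\nu_uX}=Z_{p\pi\nu_vX}=Z_{p\pi\nu_vY}=Z_{q\pi\nu_vY},$$

which gives 3. All three alternatives survive the later extensions. ∎

## 4 A Tree of Oracles

Fix $c,d$ with $2\le c\le d\le\infty$ and an effective list $\Gamma_0,\Gamma_1,\ldots$ of all schemes with $h(\Gamma_e)\le e$. The oracles will be branches of a $K$-recursive tree with three kinds of levels $n$.

- If $n\equiv0\pmod 3$, then $n$ is a *key level*, with $I(n)=\emptyset$ and $k(n)=1$.
- If $n\equiv1\pmod 3$, then $n$ is a *plain level*, with $I(n)=\mathbb N$ and $k(n)=\min\{d,n\}$.
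- If $n=3\langle i,j\rangle+2$, then $n$ is an *$i$-level*, with $I(n)=I_i$ and $k(n)=\min\{c-1,n\}$.

Plain levels will defeat partial learners in dimension $d+1$, and $i$-levels will defeat confident learners in dimension $c+1$. Key levels will tell a partial learner which $i$-levels may have been used.

Level $n$ consists of a string $\pi_n$ followed by one of two strings $\rho_{n,0},\rho_{n,1}$ of equal length. Let $\ell$ be the total length of the earlier levels. First find $\pi_n$ and a number $b_n$, at least as large as all earlier $b_m$, such that the following hold for all strings $\alpha,\beta$ of length $\ell$.

- **(T1)** $\alpha\pi_n$ decides the $n$-th r.e. set of strings.
- **(T2)** For each $e\le n$, with $p=(\Gamma_e,\alpha\pi_n)$ and $q=(\Gamma_e,\beta\pi_n)$, either one of $p,q$ is dead, or $p$ rejects $q$, or $(\Gamma_e/E,\alpha\pi_n)$ and $q$ are tied for some $E\subseteq\mathrm{pos}(q)\cap[0,b_n]$.

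These demands can be met one after the other. For (T2), either one of the two states can be extended to a dead one, or Lemma 10 applies with $I=\mathbb N$.

Then find $\rho_{n,0},\rho_{n,1}$ as in Lemma 12, for $I(n)$, $k(n)$ and all states $(\Gamma_e/E,\alpha)$ with $e\le n$, $E\subseteq[0,b_n]$ and $|\alpha|=\ell+|\pi_n|$.

All properties searched for are $K$-r.e., so the construction is $K$-recursive. For a finite or infinite binary sequence $S$, let

$$X_S=\pi_0\,\rho_{0,S(0)}\,\pi_1\,\rho_{1,S(1)}\ldots$$

On infinite sequences, the map $S\mapsto X_S$ is one-one, and its values are 1-generic by (T1). The next lemma shows that a closed set produced by a wrong branch is generated by its small elements.

**Lemma 13.** *Let $\Gamma=\Gamma_e$ and $m\ge e$. Let $X_S,X_T$ be sound for $\Gamma$ and let $L=\Gamma^{X_T}(\emptyset)$ be closed in $\Gamma^{X_S}$. Let $n^*$ be the first key level $n\ge e$ with $S(n)\ne T(n)$, or $\infty$ if there is none. Assume that, whenever $m\le n<n^*$ and $S(n)\ne T(n)$, either $h(\Gamma)\le k(n)$ or $(\Gamma,X_{T\restriction(n+1)})$ is not $I(n)$-local. Then $L=\Gamma^{X_S}(L\cap[0,b_m])$.*

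**Proof.** Let $m'=\min\{m,n^*\}$. At level $m'$, the first two alternatives of (T2) fail for the prefixes of $X_S$ and $X_T$. So there is $E\subseteq L\cap[0,b_m]$ such that the states

$$p_n=(\Gamma/E,\,X_{S\restriction n}\pi_n)\quad\text{and}\quad q_n=(\Gamma,\,X_{T\restriction n}\pi_n)$$

are tied for $n=m'$. For all $n\ge m'$, both states are among those to which Lemma 12 is applied. Since $E\subseteq L$, the set $L$ is closed in $(\Gamma/E)^{X_S}$. Hence, whenever $p_n,q_n$ are tied and $S(n)\ne T(n)$, alternative 3 of Lemma 12 holds for $u=S(n)$ and $v=T(n)$.

Let $m'\le n<n^*$, which implies $m'=m$, and let $p_n,q_n$ be tied. If $S(n)=T(n)$, then $p_{n+1},q_{n+1}$ are tied. Otherwise $(\Gamma,X_{T\restriction(n+1)})$ is $I(n)$-local by alternative 3. So $h(\Gamma)\le k(n)$, and the same alternative shows that $p_{n+1},q_{n+1}$ are tied.

If $n^*=\infty$, the states are therefore tied for all $n\ge m'$. If $n^*<\infty$, they are tied at $n^*$, and alternative 3 makes their extensions through level $n^*$ even $\emptyset$-tied. In both cases $\Gamma^{X_S}(E)=L$. The conclusion follows from $E\subseteq L\cap[0,b_m]\subseteq L$. ∎

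Next the use of the $i$-levels is restricted. Let $(M_i,s_i)$ effectively list all pairs of a partial recursive learner and a binary string. A string $s$ *refutes $(i,j)$* iff there is an $r$ such that, for no set $X$ extending $X_s$, the learner $M_i$ outputs $j$ at least $r$ times on the canonical text of $X\cap I_i$. This relation is $K$-r.e. By 1-genericity, $M_i$ outputs $j$ only finitely often on the canonical text of $X_S\cap I_i$ iff some prefix of $S$ refutes $(i,j)$.

For each $i$, a finite or infinite sequence of *markers* $t_{i,0}\prec t_{i,1}\prec\ldots$ is defined. These are binary strings whose lengths are $i$-levels. A finite or infinite sequence $S$ is *admissible* iff, for all $i$ and every $i$-level $n$ with $S(n)=1$, some marker $t_{i,j}$ has length $n$ and agrees with $S$ on all key levels below $n$.

The markers are defined by recursion on their length. When an $i$-level $n$ is reached, admissibility is already determined for strings of length up to $n$, and one acts as follows.

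- If $i$ has no marker yet, $|s_i|\le n$ and $s_i$ is admissible, let $t_{i,0}=s_i0^{n-|s_i|}$.
- If $t_{i,j}$ is the last marker of $i$ defined at an earlier level, enumerate the strings refuting $(i,j)$ for $n$ steps relative to $K$. If an admissible $s\succeq t_{i,j}$ with $|s|\le n$ appears, let $t_{i,j+1}=s0^{n-|s|}$ for the first such $s$.

The admissible strings form a $K$-recursive tree. Each of them can be extended by $0$, and at key and plain levels also by $1$. So the infinite admissible sequences form a nonempty perfect $\Pi^0_1(K)$ class $\mathcal S$.

**Lemma 14.** *There are continuum many $S\in\mathcal S$ with the following properties.*

- **(G1)** *If $i$ has infinitely many markers, then $S$ differs from their union at infinitely many key levels.*
- **(G2)** *$S(n)=0$ for infinitely many plain levels $n$.*
- **(G3)** *If a learner outputs $j$ infinitely often on the canonical text of $X_S$, then it does so on that of $X_T$ for all $T\in\mathcal S$ sharing a sufficiently long prefix with $S$.*
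- **(G4)** *For each confident learner $M$, there is an $i$ such that $M_i=M$, $i$ has a last marker $t$, and $t0\prec S$.*

*One such $S$ is recursive in $K''$, and some $S\le_T K'$ satisfies (G1)–(G3).*

**Proof.** Each property follows from membership in countably many dense open subsets of $\mathcal S$. This is clear for (G1) and (G2). For (G3), the class of $T\in\mathcal S$ for which the learner outputs $j$ only finitely often is open, by 1-genericity. It is enough that $S$ avoids its boundary.

For (G4), let $s$ be admissible and choose $i$ with $(M_i,s_i)=(M,s)$. Then $i$ has a marker, and all its markers extend $s$. If there were infinitely many, their union $T$ would have a prefix refuting $(i,j)$ for every $j$. Then $M$ would output no index infinitely often on a text for $X_T\cap I_i$, contrary to confidence. So there is a last marker $t$, and $t0$ is an admissible extension of $s$. The first statement now follows from the Baire category theorem.

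In a finite extension construction, a step for (G1) asks whether $i$ has a marker longer than a given key level. A step for (G3) asks whether the current string has an admissible extension in a certain $K$-r.e. set. The oracle $K'$ answers both kinds of question. For (G4), run through all partial recursive $M$, ask $K''$ whether the corresponding $i$ has a last marker $t$, and if so extend to $t0$. ∎

The learners will use the following classes. A level $n\ge e$ is an *$e$-alarm* of $T$ iff $h(\Gamma_e)>k(n)$ and there is a marker $t_{i,j}$ of length $n$ such that

- $t_{i,j}$ agrees with $T$ on all key levels in $[e,n)$, and
- $(\Gamma_e,X_{T\restriction(n+1)})$ is $I_i$-local.

For $m\ge e$, let

$$Q_{e,m}=\{\Gamma_e^{X_T}(\emptyset): T\in\mathcal S,\ X_T\text{ is sound for }\Gamma_e,\ T\text{ has no $e$-alarm }n\ge m\}.$$

The sequences $T$ allowed here form a $\Pi^0_1(K)$ class, on which $T\mapsto\Gamma_e^{X_T}(\emptyset)$ is a total $K$-recursive map. By compactness, the $Q_{e,m}$ are uniformly $\Pi^0_1(K)$ classes.

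**Lemma 15.** *Let $S\in\mathcal S$ satisfy (G1), let $A=X_S$ be sound for $\Gamma=\Gamma_e$ and let $h(\Gamma)\le d$. Put $Z=\Gamma^A(\emptyset)$.*

1. *If $L\in Q_{e,m}$ is closed in $\Gamma^A$, then $L=\Gamma^A(L\cap[0,b_m])$.*
2. *If $h(\Gamma)\le c-1$, then $Z\in Q_{e,e}$.*
3. *$Z$ is recursive or belongs to some $Q_{e,m}$.*

**Proof.** For 1, let $T$ witness $L\in Q_{e,m}$. It suffices to check the assumption of Lemma 13. Let $m\le n<n^*$, $S(n)\ne T(n)$ and $h(\Gamma)>k(n)$. Then $n$ is not a key level. It is not plain either, since $h(\Gamma)\le\min\{d,e\}$. So $n$ is an $i$-level for some $i$. One of $S,T$ is $1$ at $n$, and so agrees with a marker of length $n$ on all earlier key levels. As $n<n^*$, this marker agrees with $T$ on the key levels in $[e,n)$. Since $n$ is not an $e$-alarm of $T$, the state $(\Gamma,X_{T\restriction(n+1)})$ is not $I_i$-local, as required.

For 2, every $i$-level $n\ge e$ satisfies $h(\Gamma)\le k(n)$, so $S$ has no $e$-alarms.

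For 3, assume that $S$ has infinitely many $e$-alarms. By (G1), each $i$ causes only finitely many. So there are $i\ne i'$ and a prefix $\alpha$ of $A$ such that $(\Gamma,\alpha)$ is both $I_i$-local and $I_{i'}$-local. Then $Z(x)$ can be computed from $A\cap I_i$: search for an extension $\gamma$ of $\alpha$ which matches $A$ at the positions in $I_i$ and makes $\Gamma^\gamma(\emptyset,x)$ converge. Call this reduction $\Theta$, and let $\Theta'$ be the corresponding reduction to $A\cap I_{i'}$.

Now the standard minimal pair argument applies. By 1-genericity, $A$ has a prefix $\beta$ such that no $\gamma\succeq\beta$ makes $\Theta^{\gamma\cap I_i}$ and $\Theta'^{\,\gamma\cap I_{i'}}$ disagree. The two columns are disjoint, so every convergent computation $\Theta^{\gamma\cap I_i}(x)$ with $\gamma\succeq\beta$ has the value $\Theta'^{\,A\cap I_{i'}}(x)=Z(x)$. Hence $Z$ is recursive. ∎

## 5 The Possible Pairs of Thresholds

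The parameters $c,d$ and the notation of Section 4 are kept. The next two theorems give matching lower and upper bounds on the thresholds.

**Theorem 16.** *If $S\in\mathcal S$ satisfies (G1) and $A=X_S$, then $\mathrm{part}(A)\ge d$ and $\mathrm{conf}(A)\ge c$.*

**Proof.** Let $(\mathbb N,\Phi)$ be an $A$-r.e. matroid of finite dimension $h$ with $1\le h\le d$. By Remark 2, one can compute from each finite $D$ the index $e(D)$ of a scheme with bound $h$ which, with oracle $A$, gives the contraction of $\Phi$ by $D$.

First, consider partial learning. Use the following uniformly $\Pi^0_1(K)$ tests:

- for each r.e. set $W_j$, the class $\{W_j\}$, with hypothesis $W_j$;
- for all finite $D,E$ and all $m\ge e(D)$, the class of those $L\in Q_{e(D),m}$ with $D\subseteq L$ and $L\cap[0,b_m]=E$, with hypothesis $\Phi(D\cup E)$.

Every closed set has the form $\Phi(D)$, and so passes one of these tests by part 3 of Lemma 15. A closed superset of $D$ is closed in the contraction by $D$. Hence, by part 1, every test passed by a closed set has the correct hypothesis. Lemma 6 gives a partial learner.

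Second, assume $h\le c$, and let $Z=\Phi(\emptyset)$. For $D\ne\emptyset$, let $e'(D)$ be an index of the same functional as $e(D)$, but with the bound $h-1$. Put

$$R_D=\{L\in Q_{e'(D),e'(D)}:D\subseteq L\},\qquad b(D)=b_{e'(D)}.$$

The empty set is treated nonuniformly. If $Z$ is recursive, let $R_\emptyset=\{Z\}$ and $b(\emptyset)=0$. Otherwise fix $m$ with $Z\in Q_{e(\emptyset),m}$, and let $R_\emptyset=Q_{e(\emptyset),m}$ and $b(\emptyset)=b_m$. The classes $R_D$ are uniformly $\Pi^0_1(K)$, and $b$ is $K$-recursive.

Call $D$ *proper* iff $D=\emptyset$ or $D\not\subseteq Z$. In the latter case $A$ is sound for $\Gamma_{e'(D)}$ by Remark 2. So Lemma 15 shows, for each proper $D$, that $\Phi(D)\in R_D$ and that every closed $L\in R_D$ equals $\Phi(D\cup(L\cap[0,b(D)]))$.

Consider sequences $\alpha_0\preceq\ldots\preceq\alpha_r$ of binary strings, where $\alpha_0$ is empty and $r\le h+1$. Write $D_l=\{x:\alpha_l(x)=1\}$. Such a sequence is a *run* iff, for each $l<r$, no member of $R_{D_l}$ extends $\alpha_{l+1}$. By compactness, the set of runs is $K$-r.e.

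Suppose that a closed set $L$ extends the last string of a run, and that $l<r$ and $D_l$ is proper. Then $\Phi(D_l)$ is a subset of $L$ which does not extend $\alpha_{l+1}$. So $D_{l+1}\not\subseteq\Phi(D_l)$. By induction, all $D_l$ are proper and their closures ascend strictly. In particular, $r\le h$.

Now use the following tests:

- for each run with $r\le h$ and each finite $E$, the class of those $L\in R_{D_r}$ with $\alpha_r\prec L$ and $L\cap[0,b(D_r)]=E$, with hypothesis $\Phi(D_r\cup E)$;
- for each run with $r=h+1$, the class of all sets extending $\alpha_r$, with an arbitrary hypothesis.

By the above, a closed set can only pass tests of the first kind, and their hypotheses are then correct. Furthermore, every set $L$ passes some test. To see this, start with the run $\alpha_0$. As long as $r\le h$ and $L\notin R_{D_r}$, the run can be prolonged by a prefix of $L$, because $R_{D_r}$ is topologically closed. Lemma 6 gives a confident partial learner. ∎

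**Theorem 17.** *Let $S\in\mathcal S$ and $A=X_S$.*

1. *If $d<\infty$ and $S$ satisfies (G2) and (G3), then $U_{d+1}(A)$ is not partially learnable.*
2. *If $c<\infty$ and $S$ satisfies (G4), then $V_{c+1}(A)$ is not confidently partially learnable.*

**Proof.** Assume that $M$ partially learns $U_{d+1}(A)$, and let $j$ be the index which it outputs infinitely often on the canonical text of $A$. Take a large plain level $n$ with $S(n)=0$, and obtain $T$ from $S$ by changing this bit. Then $T\in\mathcal S$ and $X_T=A\cup F$, where $F$ is disjoint from $A$ and $1\le|F|\le d$. Thus $X_T$ is a closed set different from $A$. By (G3), $M$ outputs $j$ infinitely often on its canonical text as well, a contradiction.

Now let $M$ be a confident learner. By (G4), there is an $i$ with $M_i=M$ and with a last marker $t=t_{i,j}$ such that $t0\prec S$. No admissible extension of $t$ refutes $(i,j)$, since otherwise a further marker would be defined at some later $i$-level.

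Obtain $T$ from $S$ by changing bit $|t|$ to $1$. The marker $t$ permits this bit and no key bit is changed, so $T$ is admissible. Hence $M$ outputs $j$ infinitely often on the canonical texts of both $A\cap I_i$ and $X_T\cap I_i$. The second set arises from the first by adding at least one and at most $c-1$ nonelements of $A$. So these are two different closed sets of $V_{c+1}(A)$, and $M$ fails on one of them. ∎

These results together answer the question from the introduction.

**Theorem 18.** *There is an oracle $A$ with $\mathrm{conf}(A)=c$ and $\mathrm{part}(A)=d$ iff $c=d=1$ or $2\le c\le d\le\infty$. Each such pair is realised by continuum many oracles. For $2\le c\le d$ one can take $A\le_T K''$, and for $2\le c=d$ one can take $A\le_T K'$.*

**Proof.** Clearly $\mathrm{conf}(A)\le\mathrm{part}(A)$. By Theorem 7, $\mathrm{conf}(A)\ge1$, and $\mathrm{part}(A)\ge2$ implies $\mathrm{conf}(A)\ge2$. So no other pairs occur.

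The pair $(1,1)$ is realised by Theorem 8. For $2\le c\le d\le\infty$, Theorems 16 and 17 show that $X_S$ realises $(c,d)$ whenever $S$ satisfies (G1)–(G4). If $c=d$, then (G4) is not needed, because $\mathrm{conf}(X_S)\le\mathrm{part}(X_S)=d$. The remaining claims follow from Lemma 14, as $S\mapsto X_S$ is one-one and $X_S\le_T S\oplus K$. ∎

For finite $c$, the oracle cannot be recursive in $K$, by [5, Corollary 14]. The pairs $(k,k)$, $(k,\infty)$ and $(\infty,\infty)$ give the following three corollaries.

**Corollary 19.** *For every $k\ge1$ there is an oracle $A$ such that all $A$-r.e. matroids of dimension at most $k$ are confidently partially learnable, while $U_{k+1}(A)$ is not partially learnable.*

**Corollary 20.** *For every $k\ge2$ there is an oracle $A$ such that all Noetherian $A$-r.e. matroids are partially learnable and all those of dimension at most $k$ are confidently partially learnable, while $V_{k+1}(A)$ has no confident partial learner.*

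**Corollary 21.** *There are continuum many oracles $A$ such that every Noetherian $A$-r.e. matroid is confidently partially learnable.*
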